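# Sharp Covering Numbers for Support Vector Machines on Finite Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Generalization bounds for support vector (SV) machines rest on covering numbers taken over $m$ sample points. Guo, Bartlett, Shawe-Taylor, and Williamson bounded these numbers through the eigenvalues of the kernel, independently of $m$. We determine the best bound of this type, up to an absolute constant, for every eigenvalue sequence and every sample size. When the effective dimension is large compared with $\ln m$ and small compared with $m$, we also obtain an explicit leading constant. The resulting covering radius is within a factor $\sqrt{e/2}<1.17$ of the best possible for every spectrum, and is asymptotically exact for rapidly decaying spectra. The upper bounds do not require uniformly bounded eigenfunctions. The main tool is a new inequality for source coding with subgaussian error.**

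***Index Terms*—Covering numbers, entropy numbers, kernel machines, rate distortion theory, support vector (SV) machines.**

## I. Introduction

The capacity of a support vector (SV) machine trained on $m$ examples is measured by the number of functions needed to approximate its hypothesis class at $m$ points. Guo, Bartlett, Shawe-Taylor, and Williamson [1], building on [2], bounded this number using the eigenvalues of the kernel and a uniform bound $C_k$ on its eigenfunctions. Their bound is the same for every $m$. We ask for the best bound that can be given in terms of these data and $m$.

It is known that the sample size helps. The Maurey–Carl inequality [4] and its relatives [3], [5] give bounds that are logarithmic in $m$ but ignore the spectrum. In [2] such a bound is multiplied by a spectral one, and in [6] the dual Sudakov inequality is applied on the sample. Another line of work covers the class on the whole input space, using its geometry or the smoothness of the kernel [7], [8]. For the underlying diagonal operators, Fischer [9] proved optimal bounds under regularity conditions on the spectrum; these do not involve $m$.

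The closest result to ours is the product bound of [2], quoted as (10) below. Suitably optimized, it gives the order of the logarithmic branch of (4) when $C_k<\infty$, and we do not claim that order as new. Our contributions are the much more precise bound (6), the removal of the assumption $C_k<\infty$, and lower bounds for all spectra and sample sizes.

Let $k\neq0$ be a continuous positive semidefinite kernel on a compact metric space $\mathcal X$, which carries a probability measure $\nu$ of full support. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of its integral operator, with orthonormal continuous eigenfunctions $\psi_j$. A finite list is padded with $\lambda_j=0$, $\psi_j=0$. By Mercer's theorem, $\sum_j\lambda_j<\infty$ and $\Phi(x)=(\sqrt{\lambda_j}\psi_j(x))_j$ is a feature map into $\ell_2$. The SV class is
$$\mathcal F_R=\{x\mapsto\langle w,\Phi(x)\rangle:\ \|w\|_2\le R\}.$$
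Restricted to $m$ points, not necessarily distinct, it is a subset of $\mathbb R^m$. A *cube of radius* $\epsilon$ is a closed $\ell_\infty^m$ ball with arbitrary center. Let $\mathcal N^m(\epsilon)$ be the supremum, over all samples of size $m$, of the least number of such cubes covering the restriction. The corresponding entropy number is
$$\epsilon_{n,m}=\inf\{\epsilon>0:\ \mathcal N^m(\epsilon)\le n\}.$$

Our bounds use the functions
$$F(r)=\ln\frac{r}{1-e^{-r}},\qquad \kappa(r)=rF'(r)=1-\frac r{e^r-1},\tag{1}$$
with $F(0)=\kappa(0)=0$. For $\theta>0$ put
$$L(\theta)=\frac12\sum_jF\Big(\frac{\lambda_j}\theta\Big),\quad d(\theta)=\sum_j\kappa\Big(\frac{\lambda_j}\theta\Big),\quad C_k(\theta)^2=\sup_{x}\frac{\sum_j\kappa(\lambda_j/\theta)\psi_j(x)^2}{d(\theta)}.\tag{2}$$
The last quantity is always finite, since $\kappa(r)\le r/2$, and $C_k(\theta)\le C_k:=\sup_j\|\psi_j\|_\infty$.

**Theorem 1 (Main Result):** Let $n\ge2$ and $m\ge1$. Let $\theta$ be the smallest positive number with $L(\theta)\le\ln n$ and $d(\theta)\le m$. Write $d=d(\theta)$ and
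$$E_{n,m}=\sqrt\theta\,\big(e^{L(\theta)}/n\big)^{1/m}.\tag{3}$$

a) For every kernel,
$$\epsilon_{n,m}\le18\,R\,C_k(\theta)\,E_{n,m}\sqrt{\min\{d,\ln(em/d)\}}.\tag{4}$$

b) Along any sequence of kernels and integers $n,m$ such that
$$m/d\to\infty\quad\text{and}\quad(\ln m)/d\to0,\tag{5}$$
we have
$$\epsilon_{n,m}\le(1+o(1))\,R\,C_k(\theta)\sqrt{2\theta\ln(m/d)}.\tag{6}$$

The functions $L$ and $d$ are continuous and decrease to zero, and $L(0+)=\infty$. Thus $\theta$ exists, and either $L(\theta)=\ln n$ or $d=m$. In particular, $E_{n,m}=\sqrt\theta$ whenever $d<m$. The number $d$ is an *effective dimension*, comparable to the quantity $\sum_j\lambda_j/(\lambda_j+\theta)$ of [10].

For the converse, let $G(r)=r/e$ for $r\le e$ and $G(r)=\ln r$ for $r\ge e$. Define $\theta_-$ by $\frac12\sum_jG(\lambda_j/\theta_-)=\ln n$.

**Theorem 2 (Optimality):** There is an absolute constant $c>0$ with the following properties.

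a) Every kernel satisfies $\epsilon_{n,m}\ge cRE_{n,m}$ for all $n\ge2$, $m\ge1$.

b) For every nonzero, nonincreasing, summable sequence $(\lambda_j)_j$ and every $C>1$, there is a continuous kernel on $[0,1]$ with these eigenvalues and with $C_k=C$ such that, for all $n\ge2$, $m\ge1$,
$$\epsilon_{n,m}\ge c\,R\,C\,E_{n,m}\sqrt{\min\{d,\ln(em/d)\}}.\tag{7}$$

c) Under (5), the kernels of part b) satisfy
$$\epsilon_{n,m}\ge(1-o(1))\,R\,C\sqrt{2\theta_-\ln(m/d)},\qquad\text{and}\qquad \tfrac2e\,\theta\le\theta_-\le\theta.\tag{8}$$

Hence no bound in terms of the eigenvalues, $C_k$, $n$, and $m$ can improve (4) by more than an absolute constant, or (6) by more than $\sqrt{e/2}+o(1)$. For rapidly decaying spectra, (6) cannot be improved at all to leading order (Corollary 7).

Section II collects the earlier results that we use. Section III states the coding inequality behind Theorem 1 and outlines the proof. Examples follow in Section IV and conclusions in Section V. The appendices contain the full proofs.

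## II. Definitions and Previous Results

We write $\ln_+r=\max\{0,\ln r\}$, and $\omega_N$ for the volume of the Euclidean unit ball of $\mathbb R^N$. Entropy $H$, differential entropy $h$, relative entropy $D$, and mutual information $I$ are in nats. The result that we improve is the following.

**Theorem 3 ([1, Theorem 1]):** Suppose $C_k<\infty$. Let $j^*$ be the least $j$ with $\lambda_{j+1}<(\lambda_1\cdots\lambda_j/n^2)^{1/j}$, and put $\eta=(\lambda_1\cdots\lambda_{j^*}/n^2)^{1/j^*}$. Then, for every $m$,
$$\epsilon_{n,m}\le\epsilon_n^*:=6RC_k\Big(j^*\eta+\sum_{j>j^*}\lambda_j\Big)^{1/2}.\tag{9}$$

Combined with the optimization in [1], the product bound of [2] reads
$$\epsilon_{n_1n_2,\,m}\le c_0\Big(\frac{\log_2(1+m/\log_2n_1)}{\log_2n_1}\Big)^{1/2}\epsilon^*_{n_2}.\tag{10}$$
Here $c_0$ is the Maurey–Carl constant, for which [3] gives an explicit value of about 103. We use (9) and (10) only for comparison.

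Applying (9) to the kernel of Theorem 2b) shows that (4) never exceeds an absolute multiple of (9). Letting $m\to\infty$ in (7) gives $\epsilon_n^*\ge cRC_k\sqrt{\theta d(\theta)}$ when $L(\theta)=\ln n$. So under (5) our gain over (9) is at least of order $\sqrt{d/\ln(m/d)}$, which tends to infinity.

The lower bound (8) uses three standard facts.

* *The $\varepsilon$-net theorem* [13]. For every probability measure on a finite set $\Sigma\subset\mathbb R^N$ and every $0<p_0\le1/2$, some subset of $\Sigma$ with $O(Np_0^{-1}\ln(1/p_0))$ points meets every open half-space of probability at least $p_0$. The implied constant is absolute.
* *Contraction* [14, Theorem 4.4]. If $\sigma_j$ are independent random signs and $|z_j|\le|y_j|$, then $\Pr\{\sum\sigma_jz_j>1\}\le2\Pr\{\sum\sigma_jy_j>1\}$.
* *Kolmogorov's lower bound* [14, Lemma 8.1]. For each $\delta>0$ there is $\delta'>0$ with the following property. Let $X$ be a finite sum of independent centered variables bounded by $a$, with $\mathbb EX^2=\rho^2>0$. If $\rho\le\delta'$ and $a\le\delta'\rho^2$, then $\Pr\{X>1\}\ge\exp(-(1+\delta)/(2\rho^2))$.

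We also record some elementary estimates.

**Lemma 4:** The function $F$ is concave with $0<F'\le1/2$, the function $\kappa$ is increasing, and
$$e^{F(r)}=1+r(1-F'(r)),\tag{11}$$
$$\frac r{r+2}\le\kappa(r)\le F(r)\le\frac r2,\qquad\kappa(r)\le1,\tag{12}$$
$$\ln_+r\le G(r)\le F(r)\le G(er/2),\qquad F(r)\le\ln_+r+\tfrac12\min\{1,r\}.\tag{13}$$

*Proof:* Since $F(r)=-\ln\int_0^1e^{-rx}dx$, it is increasing and concave with $F'(0)=1/2$. This gives $\kappa\le F\le r/2$. The remaining claims about $\kappa$ hold because $(e^r-1)/r$ is increasing and at least $1+r/2$. Identity (11) follows from (1). Finally, $F(r)-\ln r$ is positive and decreasing, is below $1/2$ at $r=1$, and is below $\ln(e/2)$ at $r=2$. Together with concavity and $F\le r/2$, this gives (13). ∎

## III. Coding with Subgaussian Error

To cover the class on a sample, we describe a random weight vector using little information, in such a way that the error is subgaussian in every direction. Few sample points then have a large error, and those can be corrected individually. The following theorem supplies the description.

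**Theorem 5:** Let $W$ be a random vector in $\mathbb R^J$ taking finitely many values. There is a random vector $Y$, jointly distributed with $W$, such that
$$\mathbb E\,e^{\langle v,W-Y\rangle}\le e^{\|v\|_2^2/2}\quad(v\in\mathbb R^J),\qquad I(W;Y)\le\frac12\sum_{j=1}^JF(\mathbb EW_j^2).\tag{14}$$

Adding standard Gaussian noise to $W$ gives (14) with $\ln(1+r)$ in place of $F(r)$. That choice is the information-theoretic counterpart of the Gaussian shift argument behind the dual Sudakov inequality and the Kuelbs–Li bound [11]. By (11), $F(r)<\ln(1+r)$ for all $r>0$, and the ratio tends to $1/2$ as $r\to0$.

Theorem 5 leads to an explicit bound that holds for every $m$.

**Theorem 6:** Let $\theta>0$, $\beta\ge1$, $\tau\ge2$, and $m,q\in\mathbb N$. Put
$$\epsilon=RC_k(\theta)\sqrt{2\beta\tau\theta},\qquad B=L(\theta)-\frac{d(\theta)}2\Big(1-\frac1\beta\Big)+5m\tau e^{-\tau}.$$
Then
$$\mathcal N^m(2\epsilon)\le e^B,\qquad\mathcal N^m\big((1+1/q)\epsilon\big)\le\big(1+m\ln(2q+1)\big)e^B.\tag{15}$$

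For rapidly decaying spectra the upper and lower bounds meet, and the answer can be written in the notation of Theorem 3.

**Corollary 7:** Fix $C>1$ and a positive, nonincreasing, summable sequence $(\lambda_j)_j$. Suppose that $M(x)=\#\{j:\lambda_j\ge x\}$ satisfies $M(x/2)/M(x)\to1$ as $x\downarrow0$. If $m/j^*\to\infty$ and $(\ln m)/j^*\to0$, then
$$\sup_k\epsilon_{n,m}\sim RC\sqrt{2\ln\Big(\frac m{j^*}\Big)\Big(\frac{\lambda_1\cdots\lambda_{j^*}}{n^2}\Big)^{1/j^*}},\tag{16}$$
where the supremum is over kernels with these eigenvalues and $C_k\le C$.

Compared with the square of (9), the factor $36j^*$ is replaced by $2\ln(m/j^*)$ and the tail sum disappears.

### Proof Outline

Appendix A proves the upper bounds in four steps.

1) We prove Theorem 5 by minimizing information plus a concave penalty on the error. The optimality condition makes the error subgaussian, and (11) shows that the penalty exactly pays for one further Gaussian channel.
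2) We correct the remaining large errors at the sample points. As a result, every finitely supported distribution on a dense subclass gives mass at least $e^{-B}$ to some cube.
3) We turn this property into covers, which proves Theorem 6.
4) We choose the parameters to obtain Theorem 1.

Appendix B proves Theorem 2 and Corollary 7.

## IV. Examples

**Gaussian spectrum.** The example of [1] has $\lambda_j=c_1e^{-c_2j^2}$, $C_k=\sqrt2$, and $j^*\sim(3\ln n/c_2)^{1/3}$. Corollary 7 applies to it, and more generally whenever $\ln(1/\lambda_j)\sim aj^\gamma$ with $a,\gamma>0$. This includes periodized Gaussian kernels in every dimension. In the range of the corollary, the ratio of (6) to (9) is at most
$$(1+o(1))\sqrt{\frac{\ln(m/j^*)}{18j^*}}.$$
The exactness in (16) concerns the worst kernel with the given spectrum. A particular kernel may have smaller covering numbers.

**Polynomial spectrum.** Let $\lambda_j=j^{-2}$. Comparison with integrals gives $2L(\theta)\sim A\theta^{-1/2}$ and $d(\theta)\sim L(\theta)$, where
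$$A=\int_0^\infty F'(r)r^{-1/2}dr=-\sqrt\pi\,\zeta(1/2)=2.588\ldots.$$
The same integral for $G$ is $4/\sqrt e=2.426\ldots$. Suppose $\ln m=o(\ln n)$ and $\ln n=o(m)$. For fixed $C>1$, the supremum over kernels with these eigenvalues and $C_k\le C$ eventually satisfies
$$1.71\,RC\,\frac{\sqrt{\ln(m/\ln n)}}{\ln n}\le\sup_k\epsilon_{n,m}\le1.84\,RC\,\frac{\sqrt{\ln(m/\ln n)}}{\ln n}.$$
By comparison, $\epsilon_n^*\sim6\sqrt2\,RC_k/\sqrt{\ln n}$.

**Kernels on spheres.** For a rotation invariant kernel and the uniform measure, the sum of $\psi_j(x)^2$ over an eigenspace equals its dimension. Hence $C_k(\theta)=1$, although the usual spherical harmonics are not uniformly bounded. Theorems 1a) and 2a) determine $\epsilon_{n,m}$ for each such kernel within a factor $O(\sqrt{\ln(em/d)})$.

**No spectral information.** Suppose only that $k(x,x)\le1$, and again let $\ln m=o(\ln n)$ and $\ln n=o(m)$. Put $t=\ln(m/\ln n)$. In Step Two of Appendix A, take every $s_j$ equal to one number $s$. Since $F(r)\le r/2$, we obtain (15) with $\epsilon=R\sqrt{2s\tau}$ and $B=1/(4s)+5m\tau e^{-\tau}$. Taking $\tau=t+2\ln t$, $q=m$, and a suitable $s\sim1/(4\ln n)$ gives
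$$\epsilon_{n,m}\le\big(2^{-1/2}+o(1)\big)R\sqrt{t/\ln n}.$$
Conversely, apply (8) to $\lceil2\ln n\rceil$ equal eigenvalues with sum $C^{-2}$. Then $k(x,x)\le1$ and $C^2\theta_-=1/(2e\ln n)$. So in this range the best Maurey–Carl constant lies between $e^{-1/2}$ and $2^{-1/2}$.

## V. Conclusion

We have found, up to an absolute constant, the best bound on the entropy numbers of SV machines in terms of the eigenvalues, $C_k$, and the sample size. Under (5), the leading constant is determined exactly for rapidly decaying spectra, and within a factor $\sqrt{e/2}$ for all spectra.

We have not determined the exact constant for general spectra. The gap would close if Theorem 5 held with $G$ in place of $F$, and we do not know whether it does.

## Appendix A: Proof of Theorem 1

By homogeneity, we take $R=1$ in both appendices.

### Step One

*Proof of Theorem 5:* Among all random vectors $U$ jointly distributed with $W$, minimize
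$$\Lambda(U)=I(W;U)+\frac12\sum_jF\big(\mathbb E(W_j-U_j)^2\big).$$
Projecting $U$ onto a compact box containing the values of $W$ increases neither term. The joint laws with $U$ in that box form a weakly compact set, on which $\Lambda$ is lower semicontinuous. So a bounded minimizer $U$ exists. Put
$$Z=W-U,\qquad\rho_j=\mathbb EZ_j^2,\qquad a_j=F'(\rho_j)\in(0,\tfrac12],\qquad Q(z)=\tfrac12\sum_ja_jz_j^2.$$
Since $F$ lies below its tangents, $U$ also minimizes $I(W;U')+\mathbb EQ(W-U')$ over all $U'$.

We now use the classical optimality conditions of rate distortion theory [12], whose proof we include. For a compactly supported probability measure $\pi$, set
$$M_\pi(w)=\int e^{-Q(w-u)}\pi(du),\qquad\pi_w(du)=\frac{e^{-Q(w-u)}\pi(du)}{M_\pi(w)}.$$
Every channel $P_{U'|W}$ satisfies
$$\mathbb ED(P_{U'|W}\|\pi)+\mathbb EQ(W-U')=\mathbb ED(P_{U'|W}\|\pi_W)-\mathbb E\ln M_\pi(W).$$
The first term is at least $I(W;U')$, with equality when $\pi$ is the law of $U'$. Choosing the channel $\pi_W$ shows that the minimum is at most $-\mathbb E\ln M_\pi(W)$ for every $\pi$. Now take $U'=U$ and let $\pi$ be its law. It follows that $P_{U|W}=\pi_W$, and that $\pi$ maximizes $\mathbb E\ln M_\pi(W)$.

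Let $\pi'$ be the translate of $\pi$ by $v\in\mathbb R^J$. Differentiating along the segment from $\pi$ to $\pi'$ gives
$$1\ge\mathbb E\frac{M_{\pi'}(W)}{M_\pi(W)}=\mathbb E\,e^{Q(Z)-Q(Z-v)}.$$
Equivalently,
$$\mathbb E\exp\Big(\sum_ja_jv_jZ_j\Big)\le\exp\Big(\frac12\sum_ja_jv_j^2\Big).\tag{17}$$

Let $\xi$ be a standard Gaussian vector independent of $(W,U)$, and define
$$Y_j=U_j+(1-a_j)Z_j+\sqrt{1-a_j}\,\xi_j.$$
Then $W_j-Y_j=a_jZ_j-\sqrt{1-a_j}\,\xi_j$, so (17) gives the first part of (14). Gaussian variables maximize entropy for a given second moment. Therefore, by (11),
$$I(W;Y|U)\le h(Y-U)-h(Y|W,U)\le\frac12\sum_j\ln\big(1+(1-a_j)\rho_j\big)=\frac12\sum_jF(\rho_j).$$
Hence
$$I(W;Y)\le I(W;U)+I(W;Y|U)\le\Lambda(U)\le\Lambda(0),$$
which is the second part of (14). ∎

### Step Two

Fix $x_1,\dots,x_m$ and the parameters of Theorem 6. Let $V\subset\mathbb R^m$ consist of the vectors $(\langle w,\Phi(x_i)\rangle)_i$, where $\|w\|_2\le1$ and $w$ has finitely many nonzero coordinates. This set is dense in the restricted class, so it suffices to cover $V$ by closed cubes.

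**Lemma 8:** Every finitely supported probability measure $P$ on $V$ gives mass at least $e^{-B}$ to some cube of radius $\epsilon$.

*Proof:* Write $P$ as the law of $f=(\langle W,\Phi(x_i)\rangle)_i$, where $W$ takes finitely many values in the unit ball of some $\mathbb R^J$. Put $r_j=\lambda_j/\theta$, $d=d(\theta)$, and $s_j=\beta F'(r_j)/d$. Apply Theorem 5 to $(W_j/\sqrt{s_j})_j$ and undo the scaling to obtain $Y$. Bounding $F$ by its tangent at $r_j$, and using $F\ge\kappa$ and $\sum_j\mathbb EW_j^2\le1$, we get
$$I(W;Y)\le\frac12\sum_{j\le J}\Big(F(r_j)-\kappa(r_j)+\frac d\beta\,\mathbb EW_j^2\Big)\le L(\theta)-\frac d2\Big(1-\frac1\beta\Big).\tag{18}$$
The error $\Delta_i=\langle W-Y,\Phi(x_i)\rangle$ is subgaussian with variance parameter
$$\sum_{j\le J}s_j\lambda_j\psi_j(x_i)^2\le\beta\theta C_k(\theta)^2=\frac{\epsilon^2}{2\tau}.$$

Let $K_i$ be the integer nearest to $\Delta_i/(2\epsilon)$, with ties broken toward zero. By Chernoff's bound,
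$$2\,\mathbb E|K_i|\le4\sum_{l\ge1}e^{-(2l-1)^2\tau}\le u:=5e^{-\tau}<0.68.$$
There is an injection of $\mathbb Z$ into the nonnegative integers that sends $K$ to a number at most $2|K|$. The geometric law maximizes entropy for a given mean, so
$$H(K_i)\le\ln(1+u)+u\ln(1+1/u)\le u\big(1+\ln1.68-\ln5+\tau\big)\le5\tau e^{-\tau}.$$

Define a random center $g\in\mathbb R^m$ by $g_i=\langle Y,\Phi(x_i)\rangle+2\epsilon K_i$. Then $\|f-g\|_\infty\le\epsilon$, and (18) gives
$$I(f;g)\le I(W;Y)+\sum_iH(K_i)\le B.$$
Let $p_{\max}$ be the largest $P$-mass of a cube of radius $\epsilon$. Given $g$, the law of $f$ is supported in such a cube. Therefore $I(f;g)=\mathbb ED(P_{f|g}\|P)\ge\ln(1/p_{\max})$. ∎

### Step Three

We pass to covers by the minimax argument of McEliece and Posner [15] and the random covering method of Rogers [16].

*Proof of Theorem 6:* Call a set *separated* if its pairwise $\ell_\infty$ distances exceed $2\epsilon$. Lemma 8, applied to uniform measures, shows that a separated subset of $V$ has at most $e^B$ points. A maximal one gives the first bound in (15).

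Next, tile $\mathbb R^m$ by half-open cells of side $\epsilon/q$. Form $V_0$ by choosing one point of $V$ in each cell that meets $V$. Points in distinct cells whose indices agree modulo $2q+1$ are separated, so $|V_0|\le(2q+1)^me^B$.

Cubes cut out only finitely many subsets of $V_0$. By Lemma 8 and the minimax theorem, there is a random cube of radius $\epsilon$ containing each point of $V_0$ with probability at least $e^{-B}$. Draw a Poisson number of independent copies, with mean $e^Bm\ln(2q+1)$. Each point of $V_0$ is missed with probability at most $(2q+1)^{-m}$.

Add one cube for each missed point. The expected total number of cubes is at most $(1+m\ln(2q+1))e^B$. After their radii are increased by $\epsilon/q$, they cover $V$. ∎

### Step Four

*Proof of Theorem 1:* Put $t=\ln(m/d)\ge0$. We construct two covers, each with at most $e^{L(\theta)}$ cubes.

For the first, take $\beta=2$ and $\tau=5(1+t)$. Then
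$$5m\tau e^{-\tau}=25e^{-5}(1+t)e^{-4t}d\le d/4,$$
so $B\le L(\theta)$. The first bound in (15) gives a cover of radius at most $9C_k(\theta)\sqrt{\theta\ln(em/d)}$.

The second is a volumetric cover in the spirit of [1]. Put $r_j=\lambda_j/\theta$. By the Cauchy–Schwarz inequality and (12),
$$\langle z,\Phi(x)\rangle^2\le C_k(\theta)^2\,\theta d\sum_j(2+r_j)z_j^2.\tag{19}$$
Consider the ellipsoid with semiaxes $\sqrt{r_j}$, taken over those $j$ with $r_j>9$. It contains the ball of radius 3. Thus the balls of radius $3/2$ around a maximal 3-separated subset lie in $3/2$ times the ellipsoid. By volume, that subset has at most $\prod_{r_j>9}\sqrt{r_j}\le e^{L(\theta)}$ points.

Use this subset to approximate $(\sqrt{r_j}w_j)_{r_j>9}$, and replace the other coordinates of $w$ by zero. The error $z$ satisfies
$$\sum_j(2+r_j)z_j^2\le\tfrac{11}9\cdot9+11=22.$$
By (19), this cover has radius at most $5C_k(\theta)\sqrt{\theta d}$.

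Take the better of the two covers. Split each cube into $l^m$ equal cubes, where $l=\lfloor(n/e^{L(\theta)})^{1/m}\rfloor$. There are then at most $n$ cubes, and $l\ge\frac12(n/e^{L(\theta)})^{1/m}$. This proves (4).

Under (5), take $\tau=t+2\ln t$ and $q=m$. Then
$$\Delta:=5m\tau e^{-\tau}+\ln\big(1+m\ln(2m+1)\big)=o(d).$$
With $\beta=(1-2\Delta/d)^{-1}\to1$, the second bound in (15) equals $e^{L(\theta)}\le n$. Since $\tau\sim t$ and $m\to\infty$, this proves (6). ∎

## Appendix B: Proof That the Bounds Are Sharp

### Step One

We first merge small eigenvalues into groups. For a finite index set $A$ with $\lambda(A):=\sum_{j\in A}\lambda_j>0$, let $u_A\in\ell_2$ be the unit vector with coordinates $\sqrt{\lambda_j/\lambda(A)}$ on $A$ and zero elsewhere.

**Lemma 9:** In the notation of Theorem 1, let $N=\lfloor d+1/2\rfloor$. Then $1\le N\le m$ and $2d/3\le N\le2d$. Moreover, there are disjoint finite sets $A_1,\dots,A_N$ such that the numbers $\mu_l=\lambda(A_l)$ satisfy
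$$\Big(\frac{\mu_1\cdots\mu_N}{n^2}\Big)^{1/(2N)}\ge e^{-9/2}E_{n,m}.\tag{20}$$

*Proof:* Put $r_j=\lambda_j/\theta$. If $d<1/2$, then (12) gives $r_j<2$ and $F(r_j)\le2\kappa(r_j)$ for all $j$. Then $L(\theta)\le d<\ln2$ and $d<m$, contradicting the choice of $\theta$. So $1/2\le d\le m$, and the claims about $N$ follow.

Let $J=\#\{j:r_j\ge1\}$ and $T=\sum_{j>J}r_j$. By (12) and (13),
$$\frac{J+T}3\le d\le J+\frac T2,\qquad\sum_{j\le J}\ln r_j\ge2L(\theta)-\frac{3d}2.$$

If $N\le J$, take $A_l=\{l\}$. For $j>N$, the inequality $jr_j/(r_j+2)\le d$ gives $r_j\le2d/(j-d)\le4d/(j-N)$. Hence the omitted factors satisfy
$$\prod_{N<j\le J}r_j\le\frac{(4d)^{J-N}}{(J-N)!}\le e^{4d}.$$

If $N>J$, take the first $J$ singletons. From the other indices, greedily form $N-J$ finite sets, each with $\sum r_j\in[1/2,3/2)$. This is possible because $T\ge2(N-J)-1$, so weight at least 1 remains before each set is formed.

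In both cases $\sum_l\ln(\mu_l/\theta)\ge2L(\theta)-9N$. Since either $e^{L(\theta)}=n$ or $N=m$, we obtain (20). ∎

*Proof of Theorem 2a):* Let $\Psi$ be the matrix with entries $\sqrt{\lambda_j}\psi_j(x_i)$, for $i\le N$ and $j\in\bigcup_lA_l$. By the Cauchy–Binet formula and orthonormality,
$$\int\det(\Psi\Psi^{\mathsf T})\,d\nu^N=N!\sum_{\substack{A\subset\bigcup_l A_l\\|A|=N}}\ \prod_{j\in A}\lambda_j\ge N!\,\mu_1\cdots\mu_N.$$
So for some $N$ points, the restricted class has volume at least $\omega_N\sqrt{N!\,\mu_1\cdots\mu_N}$. A union of $n$ cubes of radius $\epsilon$ has volume at most $n(2\epsilon)^N$. Now use (20), $\omega_N\ge(2/\sqrt N)^N$, and $N!\ge(N/e)^N$. ∎

### Step Two

We build the extremal kernel from continuous independent functions, following Steinhaus [17]. Let $(\phi,\chi):[0,1]\to[0,1]^2$ be Hilbert's curve, which is continuous and measure preserving. Put $\phi_j=\phi\circ\chi^{j-1}$, where the power denotes iteration. By induction on $J$, the map $(\phi_1,\dots,\phi_J,\chi^J)$ is measure preserving. Thus the $\phi_j$ are independent and uniform. The range of $(\phi_1,\dots,\phi_J)$ is compact and has full measure, so it is all of $[0,1]^J$.

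Since $C>1$, there is a continuous $g$ from $[0,1]$ onto $[-C,C]$ with $\int g=0$ and $\int g^2=1$. Set
$$\psi_j=g\circ\phi_j,\qquad k(x,y)=\sum_j\lambda_j\psi_j(x)\psi_j(y).\tag{21}$$
This kernel is continuous, has the prescribed eigenvalues, and has $C_k=C$. By choosing $x$, we can give any finitely many of the $\psi_j(x)$ arbitrary values in $[-C,C]$.

For $S\subset\mathbb R^N$, put $K_S=\{y:|\langle s,y\rangle|\le1\text{ for all }s\in S\}$.

**Lemma 10:** Let $u_1,\dots,u_N\in\ell_2$ be orthonormal and finitely supported, let $\mu_1,\dots,\mu_N>0$, and let $S\subset\mathbb R^N$ have at most $m$ points. Suppose that for each $s\in S$, the vector $v(s)=\sum_ls_l\sqrt{\mu_l}\,u_l$ satisfies $|v(s)_j|\le\sqrt{\lambda_j}$ for all $j$. Then the kernel (21) satisfies
$$\epsilon_{n,m}\ge C\Big(\frac{\omega_N}{\operatorname{vol}K_S}\Big)^{1/N}\Big(\frac{\mu_1\cdots\mu_N}{n^2}\Big)^{1/(2N)}.\tag{22}$$

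*Proof:* Choose $x_s$ so that $\Phi(x_s)$ agrees with $Cv(s)$ on the supports of the $u_l$. The weight vector $w=\sum_ly_lu_l/\sqrt{\mu_l}$ gives the value $C\langle s,y\rangle$ at $x_s$. The $y$ with $\|w\|_2\le1$ form an ellipsoid of volume $\omega_N\sqrt{\mu_1\cdots\mu_N}$.

The $y$ mapped into one cube of radius $\epsilon$ form a convex set $K$ with $K-K\subset(2\epsilon/C)K_S$. By the Brunn–Minkowski inequality, $\operatorname{vol}K\le(\epsilon/C)^N\operatorname{vol}K_S$. Comparing volumes gives (22). ∎

*Proof of Theorem 2b):* Take $N$, $\mu_l$, and $u_l=u_{A_l}$ from Lemma 9. Then every $S\subset[-1,1]^N$ with at most $m$ points is admissible in Lemma 10. We use a block construction of the type familiar from volume estimates for polytopes [4], rotated to have small coordinates.

Put
$$b=\min\{N,1+\lfloor\log_2(m/N)\rfloor\},\qquad p=\lceil N/b\rceil,\qquad\gamma=\tfrac12\sqrt{N/b}.$$
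Split the $N$ coordinates into $b$ blocks of size $\lfloor N/b\rfloor$ or $p$. On a block of size $p'$, take the orthogonal Hartley matrix, with entries $(\cos+\sin)(2\pi ij/p')/\sqrt{p'}$. These entries have modulus at most $1/\gamma$, since $p'\ge N/(2b)$.

For each $i\le p$, concatenate the $i$th rows of these matrices, each multiplied by $\pm\gamma$, using zero for a missing row. Let $S$ contain one vector from each resulting pair $\pm s$. Then $S\subset[-1,1]^N$ and $|S|\le p2^{b-1}\le m$.

After an orthogonal transformation, $K_S$ is a product of $p$ $\ell_1$ balls of radius $1/\gamma$, whose dimensions $b_i$ sum to $N$. Since $b_i!\ge b^{b_i}e^{-b}$ and $pb\le2N$,
$$\operatorname{vol}K_S=\frac{(2/\gamma)^N}{\prod_ib_i!}\le\Big(\frac{4e^2}{\sqrt{Nb}}\Big)^N.$$
Thus $(\omega_N/\operatorname{vol}K_S)^{1/N}\ge\sqrt b/(2e^2)$. Also $b\ge\frac13\min\{d,\ln(em/d)\}$, because $2d/3\le N\le2d$. Now (20) and (22) give (7). ∎

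### Step Three

The leading constant needs a better set $S$. The use of $\varepsilon$-nets to construct large polytopes is known; see [18]. For bounds on random polytopes up to constant factors, see [19] and its references.

**Lemma 11:** Fix $p\in\mathbb N$. Let $N,m$ vary so that $t=\ln(m/N)\to\infty$ and $t/N\to0$. Partition the $N$ coordinates into blocks of size 1 or $p$. Let $\Sigma$ consist of the vectors whose restriction to each block, of size $p'$, is $\pm\sqrt{p'}$ times a coordinate vector. Then some $S\subset\Sigma$ with $|S|\le m$ satisfies
$$(\omega_N/\operatorname{vol}K_S)^{1/N}\ge(1-o(1))\sqrt{2t}.$$

*Proof:* Fix $0<\delta<1/4$. Let $s$ be uniform on $\Sigma$, so that its blocks are independent. Put
$$p_0=e^{-(1-\delta)t},\quad\rho=\big(2(1-2\delta)t\big)^{-1/2},\quad h_1=\Big\lfloor\frac t{2\ln(2p)}\Big\rfloor,\quad h_2=\lceil\sqrt{Nt}\rceil.$$
All statements below hold sufficiently far along the sequence. In particular $1\le h_1\le h_2=o(N)$.

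The $\varepsilon$-net theorem gives $S\subset\Sigma$, with $|S|=O(Nte^{(1-\delta)t})=o(m)$, such that
$$\Pr\{\langle s,y\rangle>1\}<p_0\qquad\text{for every }y\in K_S.\tag{23}$$
Fix $y\in K_S$ and order its coordinates by modulus. We make two claims.

*The largest $h_1$ moduli sum to at most $p$.* Suppose not, and keep the largest of them in each block that they meet. The retained moduli sum to more than 1. With probability at least $(2p)^{-h_1}$, the vector $s$ selects all these coordinates with the signs of $y$. Independently, the other blocks make a nonnegative contribution with probability at least $1/2$. This contradicts (23), since $\frac12e^{-t/2}>p_0$.

*The coordinates after the largest $h_2$ have Euclidean norm at most $\rho$.* Suppose not. Then there is a vector $z$ with
$$|z_j|\le|y_j|,\qquad\|z\|_2=\rho,\qquad\|z\|_\infty\le\rho/\sqrt{h_2}.$$
Indeed, if the largest $h_2$ moduli are all at least $\rho/\sqrt{h_2}$, give $z$ that value on those coordinates and zero elsewhere. Otherwise, delete those coordinates from $y$ and scale down the rest.

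Now $\langle s,z\rangle$ has variance $\rho^2\to0$. It is a sum of independent centered terms bounded by $\rho\sqrt{p/h_2}=o(\rho^2)$. Kolmogorov's lower bound gives
$$\Pr\{\langle s,z\rangle>1\}\ge e^{-(1+\delta)(1-2\delta)t}>2p_0.$$
Contraction, applied conditionally on the support of $s$, now contradicts (23).

By the first claim, the largest $h_2$ coordinates lie in an $\ell_1$ ball of radius $ph_2/h_1$, whose volume is at most $(2ep/h_1)^{h_2}$. Using the second claim and $\omega_{N-h_2}\le N^{h_2/2}\omega_N$, we obtain
$$\frac{\operatorname{vol}K_S}{\omega_N\rho^N}\le\binom N{h_2}\Big(\frac{2ep\sqrt N}{h_1\rho}\Big)^{h_2}\le\Big(\frac{c_pN}{h_2}\Big)^{2h_2}=e^{o(N)},$$
where $c_p$ depends only on $p$. Take $N$th roots and let $\delta\downarrow0$. ∎

### Step Four

*Proof of Theorem 2c):* Under (5), eventually $L(\theta)=\ln n$, and $d\to\infty$. Thus (13) gives $2\theta/e\le\theta_-\le\theta$. Now put $r_j=\lambda_j/\theta_-$, $J=\#\{j:r_j\ge e\}$, and $T=\sum_{j>J}r_j$. By (12), $J+T$ is within absolute factors of $d$. By the definition of $\theta_-$,
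$$2\ln n=\sum_{j\le J}\ln r_j+\frac Te.\tag{24}$$
We will convert the eigenvalues after the $J$th into nearly $T/e$ orthogonal directions with $\mu_l=e\theta_-$.

Fix $0<\delta<1$. Hadamard matrices exist in all orders $2^a12^b$, and $\ln12/\ln2$ is irrational. So we can fix $p$ such that every interval $[x,(1+\delta)x]$ with $x\ge p$ contains the order of a Hadamard matrix.

Call $\sum_{j\in A}r_j$ the *weight* of $A$. Declare each singleton $\{j\}$ with $\delta\le r_j<e$ to be a group. Pool the indices with $r_j<\delta$ greedily into finite groups with weights in $[\delta,2\delta)$, leaving total weight at most $\delta$. Sort the groups into $O_\delta(1)$ classes according to the weight intervals $[\gamma,(1+\delta)\gamma)$, where $\gamma=\delta(1+\delta)^i<e$.

For each class, choose a Hadamard order $P\in[pe/\gamma,(1+\delta)pe/\gamma]$. Divide the class into batches of $P$ groups, discarding fewer than $P$ groups. The total discarded weight is $O_\delta(1)$. Each batch has weight between $pe$ and $(1+\delta)^2pe$. Therefore the total number $b$ of batches satisfies
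$$pb\le T/e\le(1+3\delta)pb+O_\delta(1).\tag{25}$$

For a batch $A_1,\dots,A_P$, take $p$ rows $(\sigma_{li})_i$ of the Hadamard matrix and set
$$u_l=P^{-1/2}\sum_{i=1}^P\sigma_{li}u_{A_i},\qquad\mu_l=e\theta_-\qquad(l=1,\dots,p).$$
These vectors are orthonormal and form one block of size $p$. Since $\lambda(A_i)\ge\gamma\theta_-$, the $j$th coordinate of $\sqrt{p\mu_l}\,u_l$ has modulus at most $\sqrt{\lambda_j\,pe/(P\gamma)}\le\sqrt{\lambda_j}$.

For each $j\le J$, add a block of size one, with $u=u_{\{j\}}$ and $\mu=\lambda_j$. Different blocks have disjoint supports in $\ell_2$. Hence the set $S$ of Lemma 11 is admissible in Lemma 10, with $N=J+pb$.

By (25), $N$ is eventually within absolute factors of $d$. So Lemma 11 applies, and $\ln(m/N)\sim\ln(m/d)$. By (24) and (25),
$$\sum_{l=1}^N\ln(\mu_l/\theta_-)\ge2\ln n-3\delta N-O_\delta(1).$$
Thus (22) gives
$$\epsilon_{n,m}\ge(1-o(1))\,e^{-3\delta/2}\,C\sqrt{2\theta_-\ln(m/d)}.$$
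Letting $\delta\downarrow0$ proves (8). ∎

### Conclusion

*Proof of Corollary 7:* The definition of $j^*$ gives $\lambda_{j^*+1}<\eta\le\lambda_{j^*}$. Hence
$$j^*=M(\eta),\qquad2\ln n=\sum_j\ln_+(\lambda_j/\eta).$$
Let $\theta$ solve $L(\theta)=\ln n$. The hypotheses force $n\to\infty$, so $\theta\to0$. By (13), $\eta\le\theta_-\le\theta$.

For each $r>0$ we have $M(\theta r)/M(\theta)\to1$. For small $\theta$ this ratio is at most $2\max\{1,r^{-1/2}\}$, as follows by iterating $M(x/2)\le\sqrt2M(x)$. Moreover,
$$d(\theta)=\int_0^\infty M(\theta r)\kappa'(r)\,dr,$$
$$2\ln n-\sum_j\ln_+\frac{\lambda_j}\theta=\int_0^\infty M(\theta r)\Big(F'(r)-\frac{\mathbf 1_{\{r>1\}}}r\Big)dr.$$
The two factors multiplying $M(\theta r)$ are bounded and integrable, with integrals 1 and 0, respectively. By dominated convergence, $d(\theta)\sim M(\theta)$ and the last expression is $o(M(\theta))$. Its left side is at least $M(\theta)\ln(\theta/\eta)$.

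It follows that $\eta\sim\theta_-\sim\theta$ and $j^*\sim d(\theta)$. In particular, $\theta$ is eventually the number defined in Theorem 1, and (5) holds. Now (6) and (8) give (16). ∎
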